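# Random pseudo-absences are optimal up to a constant for quadratic models of rare species on noisy maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a point process model is fitted to presence-only data, the pseudo-absences act as quadrature points. This suggests that a careful choice should do much better than a random one. We identify a setting in which it cannot. Consider a map of $N$ cells with $k\ge2$ bounded covariates, independent between cells, whose average density is bounded above everywhere and bounded below on a ball. One set of pseudo-absences, with nonnegative weights, must integrate every bell-shaped (log-quadratic) niche of prevalence at least $p$ to a small relative error $\varepsilon$. If $p$ is small and $C\log(1/p)/p\le N\le p^{-2+\delta}$, then with high probability the least sufficient number of points has exact order
$$\min\{N,\ \log(1/p)/(p\varepsilon^2)\}.$$
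Uniform random sampling, or the whole map if that is smaller, attains this order. We give corresponding lower bounds for inference on slopes and for avoiding separation in logistic regression. Apart from its logarithm, the main lower bound extends to $N\le p^{-k+\delta}$, and the exponent $k$ is best possible. For models without interactions, the dependence on $\varepsilon$ is only polylogarithmic.

## 1. Background

Pseudo-absences are locations added to a set of species records to represent the environment available in the study region. Warton and Shepherd (2010) showed that logistic regression with many regular or random pseudo-absences approximates a Poisson point process model. The added points are then nodes for the numerical integral in the likelihood (Berman and Turner, 1992). Warton and Shepherd recommended refining a regular grid until the likelihood stabilizes, and contrasted this with the random selection usual in ecology. Their example, a quadratic model with interactions for the tree *Angophora costata*, needed about 86,000 points.

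Later work has studied the error of pixel approximations (Baddeley et al., 2010) and removed the discrepancy between the logistic and Poisson fits by weighting (Fithian and Hastie, 2013). The extra variance caused by random and stratified dummy points has also been derived (Waagepetersen, 2008; Baddeley et al., 2014). These results evaluate particular schemes. They leave open how much could be saved by an analyst who knows the maps and may choose both locations and weights.

Large savings seem plausible. The region has only two dimensions, the model has a fixed number of parameters, and in such problems the Monte Carlo rate can usually be improved (Matoušek, Welzl and Wernisch, 1993).

This paper has two aims. The first is to find the optimal number of pseudo-absences when a single set must serve all species above a given prevalence, as happens when background points are reused across an atlas. Under the assumptions of Section 2, and for sufficiently rare species, no scheme improves on random sampling by more than a constant factor (Section 3). The second aim is to locate the limits of this conclusion, which needs both rarity and interactions between covariates. Section 4 relates the results to the *A. costata* study.

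## 2. Quadrature schemes for quadratic niche models

The region consists of $N$ cells of equal area, with covariate vectors $x_1,\dots,x_N\in\mathbb R^k$, where $k\ge2$. A *niche* is a function
$$\lambda(x)=\exp(-|Ax-v|^2/2),$$
where $A$ is a $k\times k$ matrix and $v\in\mathbb R^k$. The intensity of records is a multiple of $\lambda$. A niche is *additive* if $A$ is diagonal, so that there are no interaction terms.

A *scheme* is a vector $w\in[0,\infty)^N$, and its *size* $m$ is the number of nonzero entries. This covers grids and random samples, with equal, tile or Dirichlet weights. Write
$$P(f)=\frac1N\sum_i f(x_i),\qquad P_w(f)=\sum_i w_if(x_i).$$
The *prevalence* of a niche is $P(\lambda)$, the effective fraction of the region that it occupies.

Suppose that $n$ presences fall in cells $i_1,\dots,i_n$. After maximizing over the intercept, the quadrature log-likelihood is, up to a constant,
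$$l_w(\lambda)=\sum_{j=1}^n\log\lambda(x_{i_j})-n\log P_w(\lambda).$$
The exact log-likelihood has $P$ in place of $P_w$, so it is the relative error of $P_w(\lambda)$ that matters. Call $w$ *$(p,\varepsilon)$-accurate* if
$$|P_w(\lambda)-P(\lambda)|\le\varepsilon P(\lambda)\quad\text{for every niche with }P(\lambda)\ge p.$$
Let $m(p,\varepsilon)$ be the least size of such a scheme. The scheme may depend on the maps in any way.

**Assumption A.** The $x_i$ are independent and $|x_i|\le K$. The average of their distributions has a density $\bar f$, with $\bar f\le K$ everywhere and $\bar f\ge1/K$ on the unit ball.

The $x_i$ need not be identically distributed. For example, start with *any* bounded maps, and add to each cell independent noise that is uniform on a ball of small fixed radius. Assumption A then holds after centering and rescaling.

Fix $\delta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $k,K,\delta$ and may change between occurrences. **Every theorem assumes Assumption A, $p\le c$ and $Np\ge C\log(1/p)$.** "With high probability" means with probability at least $1-Cp$ over the maps.

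## 3. Lower bounds on the number of pseudo-absences

**Theorem 3.1.** *Suppose $N\le p^{-2+\delta}$. With high probability, for all $0<\varepsilon\le c$,*
$$c\min\Big\{N,\frac{\log(1/p)}{p\varepsilon^2}\Big\}\le m(p,\varepsilon)\le C\min\Big\{N,\frac{\log(1/p)}{p\varepsilon^2}\Big\}.$$
*The upper bound is attained either by all cells or, with probability at least $1-p$, by equally weighted cells drawn uniformly at random.*

All proofs are in Appendix A. An error of order one in the log-likelihood corresponds to $\varepsilon\asymp1/n$. For large $n$, achieving it uniformly therefore takes of order $\min\{N,n^2\log(1/p)/p\}$ points.

The upper bound follows from Li, Long and Srinivasan (2001), and our contribution is the lower bound. In computational geometry the analogous objects are relative $(p,\varepsilon)$-approximations. For planar half-spaces, Har-Peled and Sharir (2011) improve the dependence on $\varepsilon$ given by random sampling. Theorem 3.1 excludes any such gain here, in either parameter.

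The same obstruction affects the slopes.

**Theorem 3.2.** *Suppose $N\le p^{-2+\delta}$. With high probability the following holds for every $(p,1/2)$-accurate scheme of size $m\le cN$. There is a niche $\lambda=e^{-\xi^2/2}$, with $\xi$ affine and $p\le P(\lambda)\le Cp$, such that*
$$\Big|\frac{P_w(\xi\lambda)}{P_w(\lambda)}-\frac{P(\xi\lambda)}{P(\lambda)}\Big|\ge d_m:=c\min\Big\{1,\sqrt{\frac{\log(1/p)}{mp}}\Big\}.$$
*If $n$ presences are then drawn independently from this niche, $\sup_{\lambda'}l_w(\lambda')-l_w(\lambda)\ge cnd_m^2$ with probability at least $1-C/(nd_m^2)$.*

Thus, for such a scheme, if $n\to\infty$ and $m=o\{n\log(1/p)/p\}$, there is a species whose likelihood ratio confidence regions miss the true slopes with probability tending to one.

**Theorem 3.3.** *Suppose $N\le p^{-2+\delta}$. With high probability, every set of at most $c\log(1/p)/p$ cells misses some band $\{|\xi|\le1\}$, with $\xi$ affine, that contains at least $pN$ cells.*

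A species confined to that band is completely separated from the pseudo-absences by a quadratic. Its quadratic logistic regression then has no maximum likelihood estimate.

Theorem 3.3 says that the bound of Haussler and Welzl (1987) on the size of nets is tight for strips and *random* planar points. Pach and Tardos (2013) proved tightness for specially constructed geometric systems, and obtained a $\log\log$ factor for random points and rectangles. The closest result is that of Hoshen and Samotij (2026). Improving on Alon (2012) and Balogh and Samotij (2020), they construct planar sets whose nets for lines need order $\log(1/p)/p$ points. Such sets must contain many collinear points. Our results hold for typical sets, and Theorem 3.1 obtains the logarithm together with the factor $\varepsilon^{-2}$, for arbitrary nonnegative weights.

The last theorem describes where these conclusions end.

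**Theorem 3.4.** *With high probability, for all $0<\varepsilon\le1/2$:*

*(a) if $N\le p^{-k+\delta}$, then $m(p,\varepsilon)\ge c\min\{N,1/(p\varepsilon^2)\}$;*

*(b) however large $N$ is, $m(p,\varepsilon)\le Cp^{-k}\log^k\{1/(p\varepsilon)\}$;*

*(c) if accuracy is required only for additive niches, $Cp^{-1}\log^{2k-1}\{1/(p\varepsilon)\}$ points suffice.*

If $N\ge p^{-k-\delta}$ and $\varepsilon^2=1/(Np)$, part (b) gives $m(p,\varepsilon)=o(N)$. So the exponent $k$ in (a) cannot be increased, and neither can the exponent $2$ in Theorem 3.1 when $k=2$.

Part (a) uses the mean square method of discrepancy theory (Beck, 1987). Parts (b) and (c) are applications of Carathéodory's theorem. The logarithm in Theorems 3.1–3.3 needs a different argument. We show that, however cells are selected and weighted, their contribution to a random narrow band is approximately compound Poisson, with an error that is a power of $p$ (Proposition A.4). The proof describes a large set through a small subsample. That device comes from Kleitman and Winston (1982) and the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015).

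## 4. Scales in the *Angophora costata* study

The fitted model of Warton and Shepherd (2010) had $k=4$ and $n=721$, on $N=86{,}227$ cells of 1 km². Our constants are not explicit and Assumption A idealizes real maps, so the following figures indicate scale only.

The threshold $p=N^{-1/2}$ of Theorem 3.1 corresponds to a range of about 300 km². The threshold $p=N^{-1/4}$ of Theorem 3.4(a) corresponds to about 5,000 km². With $\varepsilon=1/n$, the quantity $1/(p\varepsilon^2)$ exceeds $N$ for every $p$. For narrow-range species, a study of this size is thus in the regime where a uniformly accurate likelihood needs a fixed fraction of all cells.

That study also found that interactions greatly improved the fit. Theorem 3.4 shows their numerical price: the dependence on precision changes from a power of $\log(1/\varepsilon)$ to $\varepsilon^{-2}$.

## 5. Discussion

The quadrature interpretation gives a criterion for choosing pseudo-absences, but it need not give a better design than random sampling. Interactions allow a niche to be narrow in any direction of environmental space. In the range of Theorem 3.1, every weighted subset of a noisy map integrates some such niche about as badly as a random subset of the same size would.

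Our lower bounds concern nonnegative weights and accuracy over a whole class of niches. They do not prevent savings from placing points near the fitted niche of one species and seeking accuracy only there. Nor do they conflict with the advantages of grids for smooth maps and widespread species.

When $k>2$ and $N$ lies between $p^{-2}$ and $p^{-k+\delta}$, we have not closed the gap of one logarithm. Dropping the restriction to a finite map leads toward the problem of Danzer on sets that meet all large convex bodies; see Solan, Solomon and Weiss (2017).

## Appendix A: Proof of theorems

### A.1. Preliminaries

Assume here that $N\le p^{-k+\delta}$. For a large constant $C_0$, put
$$h=C_0p,\qquad L=\log(1/h),\qquad J=h^{-\delta/(6k)},\qquad\Delta=Jh.$$
Write $U\lesssim V$ for $U\le L^CV$. Throughout, $h$ is sufficiently small.

Index bands by $t=(u,b)\in S^{k-1}\times\mathbb R$, with uniform probability measure in $u$ and Lebesgue measure in $b$. The set $T=\{|b|\le1/2\}$ has measure one. Let
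$$\xi_t(x)=(u\cdot x-b)/h,\qquad G(z)=e^{-z^2/2},\qquad\psi=G^{(k-1)},\qquad\psi_t=\psi(\xi_t).$$

With high probability, for all $u$, all $|b|\le3/4$ and $\sigma\in\{2^{-1/2},1,2\}$,
$$p\le P\{G(\xi_t/\sigma)\}\le Cp,\qquad P(1_{\{|\xi_t|\le1\}})\ge p,\tag{A.1}$$
$$|P(\psi_t)-EP(\psi_t)|\le C(hL/N)^{1/2}.\tag{A.2}$$
Indeed, each quantity is an average of bounded independent terms and has variance $O(h/N)$, and the means in (A.1) have order $h$. Apply Bernstein's inequality on a grid of mesh $h^{k+2}$, and extend by Lipschitz continuity. For the indicator, use a Lipschitz minorant.

Join two cells if their covariates are within distance $\Delta$, and call the connected components *clusters*. Let $s=\lceil2(k+1)/\delta\rceil$. Summing over spanning trees, the expected number of connected sets of $s+1$ cells is at most $CN(N\Delta^k)^s\le Ch$. We may therefore assume that every cluster has at most $s$ cells. Every ball of radius $\Delta/2$ then contains at most $s$ of the $x_j$, so for each $i$,
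$$\sum_{j:\,|x_j-x_i|>\Delta}|x_j-x_i|^{-k}\le CL\Delta^{-k}.\tag{A.3}$$
For a cluster $B$, let $x_B$ be one of its points and write $w_B=\sum_{i\in B}w_i$.

**Lemma A.1.** *Let $a_1,\dots,a_s\ge0$ have sum $a$, and let $X(z)=\sum_i a_i\psi(z-v_i)$ with arbitrary real $v_i$. Then $|X|\ge ca$ on a set of measure at least $c$.*

*Proof.* Put $F=\sum a_iG(\cdot-v_i)$, so that $X=F^{(k-1)}$. Splitting the Fourier inversion integral at frequency $R$ gives
$$a/s\le\|F\|_\infty\le C(Ra+R^{3/2-k}\|X\|_2).$$
A small constant $R$ gives $\|X\|_2\ge ca$. The claim follows because $\|X\|_1$ and $\|X\|_\infty$ are at most $Ca$. ∎

Fix a smooth $\chi$ with $1_{[-1/4,1/4]}\le\chi\le1_{[-1/2,1/2]}$.

**Lemma A.2.** *For every scheme,*
$$ch\sum_iw_i^2\le\int\chi(b)P_w(\psi_t)^2\,dt\le Ch\sum_iw_i^2.$$

*Proof.* Expand the square. Terms within a cluster $B$ contribute at most $Chw_B^2$. They contribute at least $chw_B^2$, by Lemma A.1 applied to the directions with $|u\cdot x_B|\le1/8$.

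Now let $x_j-x_i=de$, with $|e|=1$ and $d>\Delta$. The coefficient of $w_iw_j$ is
$$h\int\psi(z)\int_{-1}^1D_z(v)\,\psi(z+vd/h)\,dv\,dz,$$
where $D_z$ is the density of the image of $\chi(u\cdot x_i-hz)\,du$ under $u\mapsto u\cdot e$. On $[-1/2,1/2]$, the derivatives of $D_z$ up to order $k-1$ are uniformly bounded. Since $\psi$ annihilates polynomials of degree at most $k-2$, we may replace $D_z$ by its Taylor remainder at zero, which is $O(|v|^{k-1})$ there. The range $|v|>1/2$ contributes $O(e^{-cJ^2})$. The coefficient is therefore $O\{h(h/d)^k\}$.

By (A.3), these coefficients have absolute row sums $O(hLJ^{-k})=o(h)$. So terms between clusters contribute $o(h)\sum w_i^2$. ∎

**Lemma A.3.** *If $w$ is $(p,\varepsilon)$-accurate with $\varepsilon\le1/2$, then $1/2\le\sum w_i\le3/2$, and*
$$|P_w(\psi_t)-P(\psi_t)|\le C\varepsilon h+h^{2k}\qquad(t\in T).$$

*Proof.* The first claim follows from the niche $\lambda=1$. Differentiating $G(z)=(2/\pi)^{1/2}\int e^{-(z-v)^2}e^{-v^2}dv$ expresses $\psi_t$ as an integral of the niches $e^{-(\xi_t-v)^2}$ against a polynomial times $e^{-v^2}$. For $|v|\le1/(4h)$, (A.1) shows that each niche has error at most $C\varepsilon h$. The remaining $v$ contribute $O(e^{-c/h^2})$. ∎

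### A.2. A Poisson approximation for all weights simultaneously

In Sections A.2–A.4 we take $k=2$, so that $J=h^{-\delta/12}$ and $N\le Ch^{-2+\delta}$. This suffices for the lower bounds in Theorems 3.1–3.3, because the first two covariates satisfy Assumption A after rescaling.

Fix a nonrandom $C^1$ function $\varphi$ supported in $[-L,L]$, with $|\varphi|,|\varphi'|\le C$ and $\int\varphi=0$. Put $H=4s\Delta$. For $a\in[0,\infty)^N$ and a function $\Phi$, define $a_B=\sum_{i\in B}a_i$ and
$$X_B(t)=\sum_{i\in B}a_i\varphi\{\xi_t(x_i)\},\qquad\kappa_B(t)=\frac1H\Big(1-\frac{|b-u\cdot x_B|}H\Big)_+,$$
$$\Lambda_B(u)=\int[1-\Phi\{X_B(u,b)\}]\,db.$$
Set $\gamma=\delta/(1600s)$, $\omega_0=\gamma/4$ and $q(z)=(1+\omega_0)\tanh^2z$.

**Proposition A.4.** *There is $c_0>0$ such that, with high probability,*
$$\Big|\int_T\prod_B\Phi(X_B)\,dt-\int_T\exp\Big(-\sum_B\Lambda_B\kappa_B\Big)dt\Big|\le h^{c_0}\tag{A.4}$$
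*for all $a$ with $h\sum a_i^2\le L^2$, and for each of the functions*

*(i) $\Phi(z)=e^{\mathrm i\omega z-q(z)}$ with $|\omega|\le\omega_0$; (ii) $\Phi(z)=(1-4z^2)_+^3$.*

*Proof.* **Step 1: reduction to factors that can be subsampled.** Write $\Phi=\Phi_0(1-y)$ as follows. In case (ii), take $\Phi_0=1$. In case (i), put $\tau=\tanh z$ and take
$$\Phi_0=e^{\mathrm i\omega\tau-\omega_0\tau^2},\qquad1-y=e^{\mathrm i\omega(z-\tau)-\tau^2}.$$
Here $|y|\le4\tau^2$ and $|1-y|\le1-\tau^2/2$. So in both cases
$$|1-y|\le1-|y|/8,\qquad|1-y|\le1-c\min(z^2,1).$$

Let $\Phi_\sigma=\Phi_0(1-\sigma y)$. The first inequality gives $|\Phi_\sigma|\le1$ on the complex domain
$$\Omega=\bigcup_{0<v\le1}\{|\sigma-v|<v/8\}.$$
With $\Phi_\sigma$ in place of $\Phi$, the difference in (A.4) is therefore holomorphic in $\sigma\in\Omega$ and bounded by 2. We will show that it is $\lesssim J^{-1/4}$ on the segment $[\omega_0,2\omega_0]$. The two-constants theorem then gives (A.4) at $\sigma=1$, since this segment has fixed positive harmonic measure as seen from 1.

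From now on use $\Phi_\sigma$, with $\sigma\in[\omega_0,2\omega_0]$. A complex number $Z$ has the form $1-\rho+\rho\zeta$ with $|\zeta|\le1$ exactly when
$$|1-Z|^2\le2\rho\operatorname{Re}(1-Z).\tag{A.5}$$
In case (i), $|1-\Phi_0|^2\le2\omega_0^2\tau^2$ and $\operatorname{Re}(1-\Phi_0)\ge\omega_0\tau^2/2$. So in both cases $\Phi_0$ has this form with $\rho=2\omega_0$. The factor $1-\sigma y$ has it with $\rho=\sigma$, and hence $\Phi_\sigma$ has it with $\rho=\gamma$.

Also, $\Phi_\sigma(0)=1$, its first two derivatives are bounded, and $|\Phi_\sigma(z)|\le1-c\min(z^2,1)$.

**Step 2: smoothed factors.** Omit clusters with $a_B=0$. Put
$$Z_B=\Phi_\sigma(X_B),\qquad\bar Z_B=1-\Lambda_B\kappa_B,\qquad\alpha_B=\min(a_B^2,1).$$
We claim that
$$|\Lambda_B|\le CLh\alpha_B,\qquad|\Lambda_B|^2\le CLh\alpha_B\operatorname{Re}\Lambda_B.\tag{A.6}$$
As a function of $b$, $X_B$ has integral zero and support of length at most $2sLh$. If $a_B\le1$, then $|\Lambda_B|\le C\int X_B^2\,db$ and $\operatorname{Re}\Lambda_B\ge c\int X_B^2\,db$, which gives (A.6). If $a_B>1$, use $|1-Z_B|\le2$ for the first bound. For the second, use Cauchy–Schwarz and $|1-Z_B|^2\le2\operatorname{Re}(1-Z_B)$.

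It follows that $\bar Z_B$ satisfies (A.5) with
$$\bar\rho_B=L^2J^{-1}\min(a_B^2+h,1),\qquad\sum_B\bar\rho_B\lesssim\frac1{hJ}.$$
In particular $|\bar Z_B|\le1$. Replacing the exponential in (A.4) by $\prod\bar Z_B$ costs at most $\sum_B\int|\Lambda_B\kappa_B|^2\lesssim1/J$.

Each of $Z_B-1$ and $\bar Z_B-1$ has $L^1$ norm $\lesssim h$. There are $\lesssim1/(hJ^2)$ clusters with $a_B>J$, so we may delete them from both products at a cost $\lesssim J^{-2}$.

**Step 3: replacing one factor at a time.** Suppose that $n$ clusters are designated *active*. (In this proof $n$ counts clusters.) Let $Y_B=Z_B$ for active clusters and $Y_B=\bar Z_B$ for the others. Define
$$g_B=\frac{Z_B-\bar Z_B}{a_B},\qquad e_B=\int_Tg_B\prod_{B'\ne B}Y_{B'}\,dt,\qquad\theta_n=J^{-1/4}(h/n)^{1/2}.$$

*Claim.* With high probability, for all choices of $a,\omega,\sigma$ and of an active set with $n\ge n_0:=1/(h\sqrt J)$, some active $B$ has $|e_B|\le\theta_n$.

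Given the claim, begin with every cluster active and repeatedly deactivate such a cluster. Each step changes $\int_T\prod Y_B$ by at most $a_B\theta_n$. By Cauchy–Schwarz the total change is at most
$$J^{-1/4}\Big(h\sum_Ba_B^2\Big)^{1/2}\Big(\sum_{n\le N}n^{-1}\Big)^{1/2}\lesssim J^{-1/4}.$$
Deactivating the last clusters, fewer than $n_0$ of them, costs $\lesssim n_0h=J^{-1/2}$. It remains to prove the claim.

**Step 4: a subsample predicts most of the $e_B$.** Fix the maps, and suppose that every active cluster has $|e_B|>\theta_n$. Let $\rho_B=\gamma$ for active clusters and $\rho_B=\bar\rho_B$ otherwise. Write $Y_B=1-\rho_B+\rho_B\zeta_B$, where $|\zeta_B|\le1$.

Include each $B$ in a set $F$ independently with probability $\rho_B$, and put
$$f=1_T\prod_{B\in F}\zeta_B.$$
Given $B\notin F$, the variable $\int g_Bf$ has mean $e_B$. By the Efron–Stein inequality, its conditional variance is at most
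$$v_B=\sum_{B'\ne B}\rho_{B'}^{-1}\Big(\int|g_B|\,|1-Y_{B'}|\,dt\Big)^2.$$

To bound this, let
$$\nu_B=\sum_{i\in B}\ \sum_{\ell\in\{Lh,H\}}\ell^{-1}1_{\{|u\cdot x_i-b|\le\ell\}}.$$
By (A.6) and the Lipschitz bound on $\Phi_\sigma$,
$$|g_B|\lesssim h\nu_B,\qquad|1-Y_B|\lesssim ha_B(J\rho_B)^{1/2}\nu_B.$$
The set of $t$ with $|u\cdot x-b|\le\ell$ and $|u\cdot x'-b|\le\ell'$ has measure at most $C\ell\ell'/|x-x'|$. Hence $\int\nu_B\nu_{B'}\le C/\operatorname{dist}(B,B')$. By (A.3),
$$\sum_Bv_B\lesssim h^4J\Delta^{-2}\sum_{B'}a_{B'}^2\lesssim h/J.$$

Say that an active cluster *fails* if it belongs to $F$ or has $|\int g_Bf|<\theta_n/2$. By Chebyshev's inequality, the expected number of failures is at most
$$\gamma n+4\sum_Bv_B/\theta_n^2=\gamma n+o(n).$$
Also $E|F|=\gamma n+o(n)$, because $n\ge n_0$. By Markov's inequality, some $F$ has $|F|\le5\gamma n$ and at most $n/2$ failures.

**Step 5: there are few functions $f$.** The function $f$ is determined by the case (i) or (ii), by $\omega$ and $\sigma$, and by at most $5\gamma n$ clusters. Each cluster is specified by its size, its status and at most $3s$ real parameters: its positions, and its coefficients in $[0,J]$.

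Since $\rho_B\ge h/J$, each $\zeta_B$ is $h^{-4}$-Lipschitz in each real parameter, uniformly in $t$. Round all real parameters to a grid of mesh $h^{10}$ within their ranges. The bound $|\zeta_B|\le1$ holds for arbitrary positions, so it survives rounding. Thus $f$ changes by at most $CNh^6\le h^3$.

Each parameter has at most $h^{-11}$ rounded values. The rounded functions therefore lie in a *nonrandom* family $\mathcal F_n$ with
$$|\mathcal F_n|\le h^{-200s\gamma n}=h^{-\delta n/8}.$$
Since $h^3=o(\theta_n)$, a failure of the claim yields some $f\in\mathcal F_n$ with $|\int g_Bf|\ge\theta_n/4$ for at least $n/2$ clusters.

**Step 6: a fixed $f$ correlates with few locations.** Write $u=(\cos\vartheta,\sin\vartheta)$. Call $g$ a *wave at $x$* if $g(u,b)=Q(\vartheta,b-u\cdot x)$, where
$$Q(\vartheta,v)=0\ \text{ for }|v|>H,\qquad\int Q(\vartheta,v)\,dv=0,\qquad|Q|,|\partial_\vartheta Q|\le L^2J.$$
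Each $g_B$ is a wave at $x_B$. The integral vanishes by the definition of $\Lambda_B$, and the other conditions follow from $|x_i-x_B|\le sJh$.

Waves $g,g'$ at points $x,x'$ a distance $d$ apart satisfy
$$\Big|\int g\,\overline{g'}\Big|\lesssim J^2H\min(1,H/d)^2.\tag{A.7}$$
To see this, put $W(\vartheta,v)=\int Q(\vartheta,z)\overline{Q'(\vartheta,z+v)}\,dz$. The inner product is the average over $\vartheta$ of $W\{\vartheta,u\cdot(x-x')\}$. The function $W$ vanishes for $|v|>2H$, has integral zero in $v$, and satisfies $|W|,|\partial_\vartheta W|\lesssim J^2H$. This settles $d\le4H$.

For $d>4H$, only two arcs of length $O(H/d)$ contribute. On each, change variable to $v=u\cdot(x-x')$, with Jacobian $d^{-1}\{1+O(H^2/d^2)\}$. Freezing the first argument of $W$ and the Jacobian at $v=0$ makes the integral zero. The error in doing so is $\lesssim J^2H(H/d)^2$, which proves (A.7).

Fix $f\in\mathcal F_n$. Let $E_f$ consist of the points $x$, $|x|\le K$, at which some wave has $|\int gf|\ge\theta_n/4$. Choose a maximal $\Delta$-separated subset of $E_f$, and one such wave at each of its points. By (A.7), their Gram matrix has absolute row sums, and hence norm, $\lesssim J^3h$. Since $\|f\|_2\le1$, the number of chosen points is
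$$\lesssim J^3h/\theta_n^2=J^{7/2}n.$$

Discs of radius $\Delta$ about these points cover $E_f$, and this cover does not depend on the maps. The expected number $\mu$ of cells with covariates in the cover satisfies
$$\mu\lesssim N\Delta^2J^{7/2}n\lesssim h^{13\delta/24}n.$$
By independence, the probability that there are at least $n/2$ such cells is at most $(2e\mu/n)^{n/2}\le h^{\delta n/4}$. Summing over $f\in\mathcal F_n$ and $n\ge n_0$ gives at most $\sum_{n\ge n_0}h^{\delta n/8}\le h$. This proves the claim and the proposition. ∎

### A.3. A band with large error

For an integer $r\ge1$, write $R(z)=\min(z^2,|z|,r)$.

**Lemma A.5.** *Let $S$ be compound Poisson with finite jump measure $\Pi$, and suppose $\int R\,d\Pi\ge c_*r$. Then $\Pr(|S|\ge cr)\ge e^{-Cr}$, with constants depending only on $c_*$.*

*Proof.* One of the regions $|z|\le1$, $z>1$ and $z<-1$ carries a third of the integral. Choose $\Pi'\le\Pi$ on that region with $\int R\,d\Pi'=c'r$, where $c'=\min(c_*/3,1)$. Write $S=S'+S''$, where the summands are independent and $S'$ has jump measure $\Pi'$.

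By conditioning on $S''$, it suffices to find two opposite half-lines, a distance $cr$ apart, each containing $S'$ with probability at least $e^{-Cr}$.

For the region $|z|\le1$, $S'$ is a sum of $r$ independent identically distributed variables with variance $c'$ and fourth central moment at most 4. Each exceeds its mean by $c$ with probability at least $c$, and likewise falls below it. Require all $r$ deviations to be in the same direction.

For the region $z>1$, we have $\Pr(S'=0)\ge e^{-r}$. The sum of the jumps truncated at $r$ has mean $c'r$ and variance at most $c'r^2$. The Paley–Zygmund inequality gives $\Pr(S'\ge c'r/2)\ge c$. The region $z<-1$ is symmetric. ∎

**Proposition A.6.** *There is $c_1>0$ such that, with high probability, every $(p,1/2)$-accurate scheme of size $m\le cN$ has some $t\in T$ with*
$$|P_w(\psi_t)|>2|P(\psi_t)|+c_1h\min\{1,(L/mh)^{1/2}\}.$$

*Proof.* For small constants $c_2,c_3,\eta$, put
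$$r=\lceil c_2L\rceil,\qquad\epsilon_1=c_3\min\{1,(r/mh)^{1/2}\},\qquad\epsilon=\eta\epsilon_1.$$
The constants in the estimates below do not depend on $c_2,c_3,\eta$. The constants in the conditions $m\le cN$ and $Np\ge C\log(1/p)$ are chosen last, so that the right side of (A.2) is at most $\epsilon h$ and $1/N\le\epsilon^2h$.

Suppose, for a contradiction, that $|P_w(\psi_t)|\le2|P(\psi_t)|+\epsilon h$ throughout $T$.

**Step 1: two consequences.** Lemma A.2, applied to $w$ and to the weights $1/N$, gives
$$\sum_iw_i^2\le C\epsilon^2h.\tag{A.8}$$
Next, the Fourier transform of $EP(\psi_t)$ in $b$ has modulus $h|\hat\psi(h\omega)|\,|\hat{\bar f}(\omega u)|$. Since $|\hat\psi(z)|^2\le C|z|$, Plancherel's theorem in polar coordinates gives $\int\{EP(\psi_t)\}^2dt\le Ch^3$. With (A.2), this shows that
$$|P_w(\psi_t)|\le5\epsilon h\quad\text{on }T\text{, outside a set of measure at most }Ch/\epsilon^2\le Ch^\delta.\tag{A.9}$$

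**Step 2: choosing a scale.** Let $t\in T$. Accuracy and (A.1) give $P_w\{G(\xi_{(u,b')})\}\ge p/2$ for $|b'-b|\le\Delta$. Integrating over $b'$ shows that the cells with $|u\cdot x_i-b|\le2\Delta$ have total weight at least $c\Delta$. Hence
$$\sum_Bw_B\kappa_B(t)\ge c.$$
By Markov's inequality and (A.8), on a set $T_1\subset T$ of measure at least $1/2$,
$$\sum_{B:\,w_B>0}\kappa_B\le4m,\qquad\sum_Bw_B^2\kappa_B\le C\epsilon^2h.$$
On $T_1$, clusters with $w_B<c'/m$ contribute at most $4c'$ to $\sum w_B\kappa_B$. Those with $w_B>\epsilon_1h$ contribute at most $C\eta^2$. For small $c'$ and $\eta$, the remaining clusters thus contribute at least $c$.

Define
$$V_\beta(t)=h\sum_BR(\beta w_B)\kappa_B(t),\qquad\beta_0=\frac r{\epsilon_1h}.$$
For small $c_3$, the remaining clusters give
$$V_{\beta_0}\ge ch\beta_0\min(1,\beta_0/m)\ge cr/c_3\ge r\quad\text{on }T_1.$$
Also $V_\beta\le C(\beta/\beta_0)^2r^2$ on $T_1$, and $V_\beta\le V_{2\beta}\le4V_\beta$. So each $t\in T_1$ has $r\le V_\beta(t)\le4r$ for some $\beta=2^{-j}\beta_0$ with integer $0\le j\le L$. A single such $\beta$ works on a set $T_2$ of measure at least $1/(4L)$.

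**Step 3: applying the Poisson approximation.** Take $a=\beta w$. By (A.8), $h\sum a_i^2\le C\eta^2r^2\le L^2$.

Let $\varphi$ be $\psi=G'$ multiplied by a smooth even cutoff that equals one for $|z|\le L^{2/3}/2$ and zero for $|z|\ge L^{2/3}$. Then $\int\varphi=0$, and $\|\varphi-\psi\|_\infty$ is smaller than any fixed power of $h$. By (A.9), the sum $X=\sum_BX_B$ satisfies $|X|\le6\eta r$ on $T$, outside a set of measure $Ch^\delta$.

Consider
$$\Gamma(z)=\Big\{1-\frac{\sin(\omega_0z/r)}{\omega_0z/r}\Big\}^r.$$
It is the Fourier transform of a signed measure on $[-\omega_0,\omega_0]$ of total variation at most $2^r$. It satisfies $0\le\Gamma(z)\le\min\{2^r,(|z|/r)^{2r}\}$, and $\Gamma(z)\ge e^{-Cr}$ for $|z|\ge cr$.

For each $B$, take the image of Lebesgue measure under $b'\mapsto X_B(u,b')$, restricted to nonzero values. Let $\Pi_t$ be the sum of these measures with weights $\kappa_B(t)$. Let $S_t$ be compound Poisson with jump measure $e^{-q}\Pi_t$, and put $D_t=\int(1-e^{-q})\,d\Pi_t$. In case (i) of Proposition A.4,
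$$\exp\Big(-\sum_B\Lambda_B\kappa_B\Big)=e^{-D_t}Ee^{\mathrm i\omega S_t}.$$
Integrating (A.4) against the signed measure gives
$$\int_Te^{-D_t}E\Gamma(S_t)\,dt\le\int_T\Gamma(X)\,dt+2^rh^{c_0}\le(6\eta)^{2r}+C2^r(h^\delta+h^{c_0}).\tag{A.10}$$

Now let $t\in T_2$. Lemma A.1 gives $\int Re^{-q}\,d\Pi_t\ge cV_\beta\ge cr$. Moreover,
$$\int\min(X_B^2,1)\,db\le Ch\min(a_B^2,a_B,L^{2/3})\le ChR(a_B),$$
so $D_t\le CV_\beta\le Cr$. By Lemma A.5, the left side of (A.10) is at least $e^{-Cr}/(4L)$.

This contradicts (A.10) when $\eta$ and $c_2$ are small constants and $h$ is small. Take $c_1=\eta c_3\sqrt{c_2}$. ∎

### A.4. Proofs of Theorems 3.1–3.3

*Proof of Theorem 3.1.* Let $w$ be $(p,\varepsilon)$-accurate. If $m>cN$, the lower bound holds. Otherwise Lemma A.3 and Proposition A.6 give
$$C\varepsilon+h^3\ge c_1\min\{1,(L/mh)^{1/2}\}.$$
The right side is at least $c\sqrt h$, so the term $h^3$ can be absorbed. For $\varepsilon\le c$ the minimum cannot equal one. Hence $m\ge cL/(h\varepsilon^2)$.

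For the upper bound we use the following result of Li, Long and Srinivasan (2001). Consider a class of $[0,1]$-valued functions of pseudo-dimension $d$, and $\alpha,\nu,\eta\in(0,1/2]$. With probability at least $1-\eta$, the empirical mean $\hat P$ of
$$C\{d\log(1/\nu)+\log(1/\eta)\}/(\alpha^2\nu)$$
independent draws from $P$ satisfies $|\hat Pf-Pf|\le\alpha(\hat Pf+Pf+\nu)$ for every $f$ in the class.

Niches are exponentials of quadratics, so $d\le(k+1)(k+2)/2$. Take $\nu=\eta=p$ and $\alpha=\varepsilon/4$. Finally, the scheme $w_i=1/N$ is exact. ∎

*Proof of Theorem 3.2.* For $\lambda=G(\xi_t)$ we have $\psi_t=-\xi_t\lambda$. Write $\mu_w$ and $\mu$ for the two ratios in the theorem. If $|\mu_w-\mu|<d_m$ for every $t\in T$, then
$$|P_w(\psi_t)|\le\tfrac32P(\lambda)(|\mu|+d_m)\le2|P(\psi_t)|+Chd_m.$$
This contradicts Proposition A.6 if the constant in $d_m$ is small. Fix $t$ with $|\mu_w-\mu|\ge d_m$, and write $\xi=\xi_t$.

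Let $\bar\xi$ be the mean of $\xi$ over the presences. By (A.1), its variance is at most $C/n$. So $|\bar\xi-\mu_w|\ge d_m/2$ with probability at least $1-C/(nd_m^2)$.

For $|v|\le1$, the second derivative of $\log P_w(\lambda e^{v\xi})$ is at most
$$CP_w\{G(\xi/2)\}/P_w\{G(\xi-v)\}\le C,$$
by (A.1) and accuracy. Therefore
$$l_w\{G(\xi-v)\}-l_w(\lambda)\ge n\{v(\bar\xi-\mu_w)-Cv^2\}.$$
Choose $v=\pm cd_m$ with the sign of $\bar\xi-\mu_w$. ∎

*Proof of Theorem 3.3.* Let $a$ be the indicator of the $m$ selected cells. Choose a fixed smooth $\varphi$ of compact support and integral zero, with $\varphi=1$ on $[-1,1]$ and $\varphi\ge-1/(2s)$ everywhere.

Use case (ii) of Proposition A.4. Each $\Lambda_B$ lies in $[0,Ch]$, and at most $m$ of them are nonzero. By Jensen's inequality, the second integral in (A.4) is at least $e^{-Chm}$. This exceeds $h^{c_0}$ when $m\le cL/h$.

The first integral is then positive, so some $t\in T$ has $|X_B(t)|<1/2$ for every $B$. A selected cell with $|\xi_t|\le1$ would give its cluster $X_B(t)>1/2$. Hence the band $\{|\xi_t|\le1\}$ contains no selected cell, although by (A.1) it contains at least $pN$ cells. ∎

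### A.5. Proof of Theorem 3.4

Here $k\ge2$ is again arbitrary.

(a) Cauchy–Schwarz and Lemmas A.2 and A.3 give
$$\frac h{4m}\le h\sum_iw_i^2\le C\int\chi(b)P_w(\psi_t)^2\,dt\le C\Big(\frac hN+\varepsilon^2h^2\Big),$$
which is the claim.

For (b) and (c) we use a common construction. Suppose a box has side lengths $\tau_j$ with $\|A\operatorname{diag}(\tau)\|\le C$. Rescale it to $[-1/2,1/2]^k$. The holomorphic extension of $\lambda$ is bounded by $C$ on the unit polydisc. By Cauchy's estimates, a polynomial of degree less than $D=\lceil C\log\{1/(p\varepsilon)\}\rceil$ in each variable approximates $\lambda$ on the box to within $p\varepsilon/2$.

Now suppose that a fixed collection of $M$ boxes contains, for each required niche, a disjoint cover of $\{|x|\le K\}$ by such boxes. The approximations lie in a linear space of dimension at most $MD^k$. By Carathéodory's theorem, a probability vector $w$ with at most $MD^k+1$ nonzero entries agrees with $P$ on that space. It has error at most $p\varepsilon$ for each required niche. It remains to bound $M$.

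(b) Bernstein's inequality and a grid argument, as for (A.1), show that with high probability $P[G\{(u\cdot x-b)/(cp)\}]<p$ for all $u,b$, if $c$ is small. A niche with $\|A\|>1/(cp)$ is dominated by one of these functions. Every required niche therefore has $\|A\|\le C/p$. Cubes of side $p$ suffice, and $M\le Cp^{-k}$.

(c) Fix a power of two $v_0\in[cp,2cp]$. Use all products of dyadic intervals of length at most one that have volume $v_0$ and meet $\{|x|\le K\}$. Their number is $M\le Cp^{-1}\log^{k-1}(1/p)$. By Chernoff's bound, with high probability each contains at most $2Kv_0N$ of the $x_i$.

For an additive niche, let $\tau_j$ be the least power of two that is at least $\min(1,1/|A_{jj}|)$. If $\prod\tau_j\le v_0$, enlarge the sides until the volume is $v_0$. Summing the supremum of $\lambda$ over the resulting tiling gives $P(\lambda)\le Cv_0<p$. So a required niche has $\prod\tau_j>v_0$, and shrinking the sides to volume $v_0$ gives a suitable cover. ∎
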